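# Limits to Exact Sampling from the Student's t Model with Independent Candidates and Their Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marchev and Hobert sample the posterior of the $d$-variate Student's t model exactly by proposing $n$ independent latent weights and applying the accept-reject method. We determine how far this scheme can be improved, for fixed $d$ and degrees of freedom $\nu$. If $n\ge d+3$ and $n\nu>2$, every candidate with independent weights has acceptance rate at most $C\rho^n$ on every data set with a proper posterior. Here $\rho<\sqrt{\nu/(\nu+d)}$ is explicit. For $d\ge2$ and $nd$ even, we construct data on which the original gamma candidate is exactly optimal and attains this order. Mixtures of a fixed number of independent candidates also have exponentially small rates. Order $\log n$ components are necessary for a bounded expected number of trials, and for data generated by the model such a mixture exists.

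*Some key words and phrases:* Accept-reject, data augmentation, lower bound, Student's t model.

## 1 Introduction

Let $y_1,\dots,y_n\in\mathbb R^d$, $n\ge d+1$, follow the Bayesian model

$$y_i\mid\mu,\Sigma\overset{\text{iid}}{\sim}t_d(\nu,\mu,\Sigma),\qquad \pi(\mu,\Sigma)\propto|\Sigma|^{-(d+1)/2},\tag{1}$$

with $\nu>0$ known. Each $y_i$ can be regarded as normal with covariance $\Sigma/q_i$, where the missing weight $q_i$ is $\Gamma(\nu/2,\nu/2)$. An exact draw from the posterior of $q=(q_1,\dots,q_n)$ immediately gives an exact draw of $\theta=(\mu,\Sigma)$.

Marchev and Hobert (2008) draw $q$ by rejection, with its prior as the candidate. They prove a determinant inequality that supplies the bound, and they conjecture the best bound when $d=1$. Their simulations suggest that small $n$, small $d$ and large $\nu$ are favorable, and that a sharper bound helps considerably. One could also tune the distribution of each $q_i$ to the data, or mix several tuned candidates. We ask what all of these changes can achieve.

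The efficiency of particular rejection samplers has been studied in other models. Power (2026) finds the sharp dependence on dimension for a standard Bingham sampler. Chan (2026) observes exponential decay for a Gaussian envelope of a latent state path and repairs it with a Markov candidate. Mixture candidates are familiar in importance sampling (Sadowsky and Bucklew, 1990; Hesterberg, 1995). However, we know of no earlier lower bound on cost for (1) that holds over all independent candidates and all data. Our results do not depend on the conjecture of Marchev and Hobert.

Section 3 gives an explicit exponential bound of this kind, and shows that it is sharp up to a constant factor when $d\ge2$ and $nd$ is even. Section 4 shows that a mixture with $K$ components needs at least $n^{-1}\exp(ne^{-CK})$ trials on average, whatever the data. For data from the model and $K$ above a constant, some mixture needs at most $C\exp(ne^{-cK})$ trials on average.

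Throughout, $c$ and $C$ denote positive constants that depend only on $\nu$ and $d$ and may change from line to line.

## 2 Candidates for the Missing Data

We always assume that the posterior is proper, which forces the $y_i$ to span $\mathbb R^d$ affinely. Posterior densities are denoted by $f$, with $y$ suppressed. Gamma laws are given by shape and rate. Put

$$a=\frac{\nu+d}2,\qquad b=\frac\nu2,\qquad s=\frac{n-1}2,\qquad q_\cdot=\sum_iq_i,\qquad p=\frac q{q_\cdot},\qquad\hat\mu=\sum_ip_iy_i,$$

$$S(q)=\sum_iq_i(y_i-\hat\mu)(y_i-\hat\mu)^\top,\qquad\Psi(q)=q_\cdot^{d/2}|S(q)|^s .$$

The function $\Psi$ is homogeneous of degree $nd/2$. The map $S$ is concave in the matrix ordering, because $v^\top S(q)v=\min_t\sum_iq_i(v^\top y_i-t)^2$. For given $\theta$, write

$$x_i=\Sigma^{-1/2}(y_i-\mu),\qquad\bar x=\sum_ip_ix_i,\qquad S_x=\Sigma^{-1/2}S(q)\Sigma^{-1/2},\qquad\bar q_i=\frac{\nu+d}{\nu+\|x_i\|^2}.$$

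The usual normal and inverse Wishart calculation gives

$$f(q)\propto\frac{e^{-bq_\cdot}\prod_iq_i^{a-1}}{\Psi(q)},\qquad f(\theta\mid q)=c_1(\theta)\,\Psi(q)\exp\Big(-\frac12\sum_iq_i\|x_i\|^2\Big).\tag{2}$$

We will use three standard properties of the joint posterior of $(\theta,q)$.

* **(P1)** Given $\theta$, the ratios $q_i/\bar q_i$ are iid $\Gamma(a,a)$.
* **(P2)** The total $q_\cdot$ is $\Gamma(nb,b)$ and is independent of $p$.
* **(P3)** Given $q$, the eigenvalues of $S_x$ are distributed as those of a Wishart $W_d(n-1,I)$ matrix. Given $q$ and $\Sigma$, we have $\bar x\sim\mathrm N_d(0,I/q_\cdot)$.

If $g$ is a density and $f(q)\le Mg(q)$ almost everywhere, the corresponding sampler has acceptance rate $1/M$. We call $g$ an *independent candidate* if $g(q)=\prod_ig_i(q_i)$. The densities $g_i$ are arbitrary and may depend on all the data. Marchev and Hobert take every $g_i$ to be $\Gamma(b,b)$. For this *gamma candidate*, $f/g$ is proportional to $\sqrt{R(p)}$, where

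$$R(p)=\frac{(\prod_ip_i)^d}{|S(p)|^{n-1}}.\tag{3}$$

Let $A_K(y)$ be the supremum of the acceptance rates over all valid $M$ and all mixtures $g$ of at most $K$ independent candidates.

By (P2), one could instead use $g$ only to propose $p$, and draw $q_\cdot$ afterwards. This requires only that the law of $p$ under $f$ be at most $M$ times its law under $g$. Let $A_K^*(y)\ge A_K(y)$ be the supremum for this larger class of samplers.

We need one remark about null sets. Suppose that $g$ is independent and $f\le Mg$ almost everywhere. Since $f$ is continuous, averaging over small cubes shows that the inequality holds whenever each $q_i$ is a Lebesgue point of $g_i$. It therefore holds almost surely at any random vector with absolutely continuous marginals, even if the joint law is singular.

## 3 An Inequality for Independent Candidates

Define

$$\gamma(x)=\frac{x^xe^{-x}}{\Gamma(x)},\qquad\rho=\frac{\gamma(b)}{\gamma(a)}.$$

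The digamma function satisfies $1/(2x)<\log x-\psi(x)<1/x$. Hence $\gamma(x)/\sqrt x$ is increasing, and $\rho<\sqrt{\nu/(\nu+d)}$. Two lemmas will control the constant in front of $\rho^n$.

**Lemma 1.** *Let $v_1,\dots,v_n$ be nonzero vectors with $\sum_iv_iv_i^\top=I$, and put $h_i=\|v_i\|^2$. If $N_1,\dots,N_n$ are iid $\Gamma(b,b)$, then*

$$E\log\Big|\sum_iN_iv_iv_i^\top\Big|\ge-\frac1b\sum_ih_i^2 .$$

*Proof.* Let $X=\sum_iN_iv_iv_i^\top$. Lemma 3.4 of Tropp (2012) states that independent random symmetric matrices satisfy $E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log Ee^{X_i})$. Thus, for $t>0$,

$$E\operatorname{tr}e^{-tX}\le\operatorname{tr}\exp\Big(-\sum_i\alpha_iv_iv_i^\top\Big),\qquad\alpha_i=\frac b{h_i}\log\Big(1+\frac{th_i}b\Big).$$

For a unit vector $w$, the numbers $(w^\top v_i)^2$ sum to one. Apply Jensen's inequality with these weights to each vector in an orthonormal eigenbasis of $\sum_i\alpha_iv_iv_i^\top$. This bounds the right side by

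$$\sum_ih_ie^{-\alpha_i}=\sum_ih_iEe^{-tG_i},\qquad G_i\sim\Gamma(b/h_i,b/h_i).$$

Now use $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ and $\sum_ih_i=\operatorname{tr}I$. Fubini's theorem applies because the eigenvalues of $X$ lie between $\min_iN_i$ and $\max_iN_i$. We obtain $E\log|X|\ge\sum_ih_iE\log G_i\ge-\sum_ih_i^2/b$. ∎

**Lemma 2.** *Suppose that $n\ge d+3$ and $n\nu>2$. With the $N_i$ as above, let $q_i'=\bar q_iN_i$ and $\Delta(\theta)=\log\Psi(\bar q)-E\log\Psi(q')$. Then*

$$\int\max\{\Delta(\theta),0\}f(\theta)\,d\theta\le\kappa_n:=\frac{\nu+d}\nu\cdot\frac{n-1}{n-d-2}\Big(d+\frac{n-2}{n\nu-2}\Big).$$

*Proof.* As in Kent and Tyler (1991), we add a constant coordinate. Let $z_i=(\sqrt\nu,x_i^\top)^\top$ and $H(q)=\sum_iq_iz_iz_i^\top$. Since $|H(q)|=\nu q_\cdot|S_x|$,

$$\log\Psi(q)=s\log|H(q)|-\frac{n-d-1}2\log q_\cdot+\text{a function of }\theta .$$

We have $E\log q'_\cdot\le\log\bar q_\cdot$. Lemma 1 with $v_i=\bar q_i^{1/2}H(\bar q)^{-1/2}z_i$ therefore gives $\Delta(\theta)\le(s/b)\sum_ih_i^2$.

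Because $\bar q_i\|z_i\|^2=\nu+d$, the Cauchy–Schwarz inequality gives $h_i^2\le(\nu+d)\bar q_iz_i^\top H(\bar q)^{-2}z_i$. Sum over $i$, and use (P1) and the convexity of the trace of the inverse, to get

$$\sum_ih_i^2\le(\nu+d)\operatorname{tr}H(\bar q)^{-1}\le(\nu+d)\,E[\operatorname{tr}H(q)^{-1}\mid\theta].$$

Block inversion yields

$$\operatorname{tr}H(q)^{-1}=\operatorname{tr}S_x^{-1}+\frac1\nu\Big(\frac1{q_\cdot}+\bar x^\top S_x^{-1}\bar x\Big).$$

By (P3), $E[\operatorname{tr}S_x^{-1}\mid q]=d/(n-d-2)$. By (P2), $E[1/q_\cdot]=\nu/(n\nu-2)$. The posterior mean of the last display is therefore

$$\frac d{n-d-2}+\frac1{n\nu-2}\Big(1+\frac d{n-d-2}\Big).$$

Multiplying by $(\nu+d)s/b$ gives $\kappa_n$. ∎

The idea of the next proof is that the mean of $\log g$ depends only on the marginals of its argument. We may therefore test the bound $f\le Mg$ on perfectly correlated weights. This is the elementary half of Kantorovich duality. The final averaging step is the variational device of Barber and Agakov (2003).

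**Theorem 1.** *Let $d\ge1$, $n\ge d+3$ and $n\nu>2$. For every data set with a proper posterior,*

$$A_1(y)\le e^{\kappa_n}\rho^n .$$

*The sequence $\kappa_n$ is bounded, with limit $(1+d/\nu)(d+1/\nu)$.*

*Proof.* Suppose that $f\le Mg$ with $g$ independent, and fix $\theta$. Let $\phi$ be the product density of the vector $q'$ in Lemma 2. Let $q''=N\bar q$, with a single $N\sim\Gamma(b,b)$. The vectors $q'$ and $q''$ have the same marginals, so the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\phi\|g)=E\log\frac{\phi(q'')}{g(q'')}\le\log M+E\log\frac{\phi(q'')}{f(q'')}.$$

By Bayes' theorem, $f(q'')=f(\theta)f(q''\mid\theta)/f(\theta\mid q'')$. The $\Gamma(x,x)$ density at $t$ is $\gamma(x)t^{-1}(te^{1-t})^x$, so (P1) gives

$$E\log\frac{\phi(q'')}{f(q''\mid\theta)}=n\log\rho-\frac{nd}2E\log N .$$

By (2) and the homogeneity of $\Psi$,

$$E\log f(\theta\mid q'')=\log f(\theta\mid\bar q)+\frac{nd}2E\log N .$$

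The terms in $E\log N$ cancel, leaving

$$\mathrm{KL}(\phi\|g)\le\log(M\rho^n)+\log f(\theta\mid\bar q)-\log f(\theta).\tag{4}$$

Now consider the probability density $\tilde f(\theta)=\int f(\theta\mid q)g(q)\,dq$. By (2), $E\log f(\theta\mid q')=\log f(\theta\mid\bar q)-\Delta(\theta)$. Jensen's inequality and (4) give

$$\tilde f(\theta)\ge\exp\{E\log f(\theta\mid q')-\mathrm{KL}(\phi\|g)\}\ge\frac{f(\theta)e^{-\Delta(\theta)}}{M\rho^n}.$$

Integrate over $\theta$, and apply Jensen's inequality and Lemma 2. The result is $1\ge e^{-\kappa_n}/(M\rho^n)$. ∎

We next construct data that attain this order. Let $m=\lfloor d/2\rfloor$. For $j=1,\dots,n$, let $y_j^\circ$ have the coordinates

$$\sqrt2\cos(2\pi jk/n),\qquad\sqrt2\sin(2\pi jk/n),\qquad k=1,\dots,m,$$

together with $(-1)^j$ if $d$ is odd. For $d=2$ these are the vertices of a regular polygon.

**Theorem 2.** *Let $d\ge2$, $n\ge d+1$ and $\nu>0$, with $nd$ even. For the data $y^\circ$ the posterior is proper, and:*

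1. *The supremum of (3) is $n^{-nd}$, and it is attained at equal weights.*
2. *The gamma candidate with this bound is the unique optimal independent candidate.*
3. *Its acceptance rate exceeds $\rho^n$.*

*Proof.* Part 1 uses the classical monotonicity of prediction errors for Toeplitz forms (Grenander and Szegő, 1958). Regard $\chi_k(j)=e^{2\pi\mathrm ijk/n}$ as unit vectors in $L^2(p)$. Let $\delta_k$ be the squared distance from $\chi_k$ to the span of $\chi_0,\dots,\chi_{k-1}$. Multiplication by $\chi_1$ is unitary, so $\delta_1\ge\dots\ge\delta_{n-1}>0$. Computing the Gram determinant of all $n$ characters in two ways gives

$$\prod_j(np_j)=\delta_1\cdots\delta_{n-1}.$$

Also, $|S(p)|$ is the Gram determinant of $\chi_{-m},\dots,\chi_m$, with $\chi_{n/2}$ appended if $d$ is odd. Shift all frequencies by $m$. Since enlarging a subspace reduces the distance to it,

$$|S(p)|\ge\prod_{k\in\mathcal I}\delta_k,\qquad\mathcal I=\begin{cases}\{1,\dots,d\},&d\text{ even},\\\{1,\dots,d-1,(n+d-1)/2\},&d\text{ odd}.\end{cases}$$

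The uniform law on $\mathcal I$ is stochastically smaller than the uniform law on $\{1,\dots,n-1\}$. This is clear for even $d$. For odd $d$, it suffices to check that

$$\frac{d-1}d\ge\frac{n+d-3}{2(n-1)},$$

which is equivalent to $(d-2)(n-d-1)\ge0$. Averaging the decreasing sequence $\log\delta_k$ under the two laws gives $|S(p)|^{n-1}\ge\prod_j(np_j)^d$. Equal weights give $S(p)=I$, and hence equality. This proves part 1. The posterior is proper because $R$ is bounded.

Let $M_0$ be the best constant for the gamma candidate. By part 1, it is attained at every point $(N,\dots,N)$. Suppose that $f\le M\prod_ig_i$. Evaluate at this point with $N\sim\Gamma(b,b)$, and take expected logarithms. We get

$$\log M\ge\log M_0+\sum_i\mathrm{KL}\big(\Gamma(b,b)\,\|\,g_i\big),$$

which proves part 2.

Finally, $1/M_0=n^{nd/2}E\sqrt{R(p)}$, where $p$ is Dirichlet$(b,\dots,b)$. Changing to the Dirichlet$(a,\dots,a)$ law, with expectation $E_a$, gives

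$$\frac1{M_0}=n^{nd/2}\frac{\Gamma(nb)\Gamma(a)^n}{\Gamma(na)\Gamma(b)^n}E_a|S(p)|^{-s}=\rho^n\frac{\gamma(na)}{\gamma(nb)}E_a|S(p)|^{-s}.$$

The function $|S(p)|^{-s}$ is convex and equals one at equal weights, so its mean is at least one. Since $\gamma$ is strictly increasing, part 3 follows. ∎

**Corollary 1.** *If $d\ge2$, $nd$ is even, $n\ge d+3$ and $n\nu>2$, then*

$$\rho^n<\sup_yA_1(y)\le e^{\kappa_n}\rho^n .$$

## 4 Mixtures of Independent Candidates

Theorem 1 tests the candidate along the scale direction, which a sampler can remove by proposing only $p$. To treat $A_K^*$ we need a different direction. We first state the empirical process results that we use.

**Lemma 3.** *Let $F_1(\theta),\dots,F_m(\theta)$ be independent continuous processes on a subset of a Euclidean space, with values in $[-1,1]$. Let $U=\sup_\theta m^{-1}\sum_l(F_l-EF_l)$.*

1. *(Klein and Rio, 2005, Theorem 1.1(c).) If $m^{-1}\sum_l\operatorname{Var}F_l(\theta)\le v$ for all $\theta$, then for $x>0$,*
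$$P(U\ge EU+x)\le\exp\Big(-\frac{mx^2}{2v+8EU+6x}\Big).$$
2. *(Pollard, 1990, Sections 4 and 7.) Suppose that the set of vectors $(F_l(\theta))_{l\le m}$ always has pseudodimension at most $V$. Then $EU\le C_V/\sqrt m$, where $C_V$ depends only on $V$. The same holds with $F_l$ replaced by $-F_l$ or $-F_l^2$.*

Call $u\in\{-1,0,1\}^n$ *balanced* if it has $\lfloor n/2\rfloor$ entries of each sign, and write $q^t=(e^{tu_i}q_i)_{i\le n}$. Given $\theta$, the divergence of the law of $q^t$ from that of $q$ is about $nat^2/2$. The next lemma finds a direction in which it is smaller by a fixed factor once $\theta$ is integrated out.

**Lemma 4.** *There are $\eta\in(0,a/4]$, $t_0\in(0,1]$ and $n_0$, depending only on $\nu$ and $d$, with the following property. For $n\ge n_0$ and every data set, there are a balanced $u$ and a parameter set $\Theta$ of positive posterior probability such that*

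$$\mathrm{KL}(f_t\|f)\le\tfrac12n(a-3\eta)t^2+C\log n,\qquad0\le t\le t_0 .$$

*Here $f_t$ is the posterior density of $q^t$ given $\theta\in\Theta$.*

*Proof.* Let $\mathcal L(B)=\operatorname{tr}B-\log|B|-d$. For fixed $\theta$, define

$$\Phi(q)=\frac12\sum_iq_i\|x_i\|^2-s\log\Big|\frac{S_x}{2s}\Big|-sd=s\mathcal L\Big(\frac{S_x}{2s}\Big)+\frac{q_\cdot\|\bar x\|^2}2 .$$

The first form shows that $\Phi$ is convex, and the second shows that it is nonnegative. By (P3), its posterior mean is

$$\frac d2+s\sum_{j=0}^{d-1}\{\log s-\psi(s-j/2)\}\le C_0,$$

where $C_0$ depends only on $d$. Call $\theta$ *regular* if $E[\Phi(q)\mid\theta]\le2C_0$. The regular values have posterior probability at least $1/2$.

Put

$$T(q)=\frac1n\sum_iq_i(x_i,x_ix_i^\top)-(0,I)=\Big(\frac{q_\cdot\bar x}n,\ \frac{S_x+q_\cdot\bar x\bar x^\top}n-I\Big).$$

If $q_i\le e\bar q_i$ for all $i$, then $q_\cdot$ and $\operatorname{tr}S_x+q_\cdot\|\bar x\|^2$ are at most $Cn$. On a bounded set of positive definite matrices, $\mathcal L(B)\ge c\|B-I\|^2$. Hence, for such $q$,

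$$n\|T(q)\|^2\le C\{\Phi(q)+1\}.\tag{5}$$

For regular $\theta$, Jensen's inequality gives $\Phi(\bar q)\le2C_0$, and so $\|T(\bar q)\|\le C/\sqrt n$.

Let $W_i=\bar q_i(x_i,x_ix_i^\top)$. These points are uniformly bounded. They lie in the closed set

$$\{(w,B):\nu\|w\|^2=(\nu+d-\operatorname{tr}B)\operatorname{tr}B\},$$

which does not contain $(0,I)$. For regular $\theta$, their mean is within $C/\sqrt n$ of $(0,I)$. So for large $n$, every $W_i$ is at distance at least $c$ from the mean. Some scalar coordinate $w_i$ of the $W_i$ then has mean absolute deviation at least $c$. Its mean absolute deviation about a median $w_*$ is at least half as large.

Choose a balanced $u$ that agrees with the sign of $w_i-w_*$ wherever this is nonzero, filling in ties in order of index. Then $\sum_iu_iw_i=\sum_i|w_i-w_*|$, so

$$\Big\|\frac1n\sum_iu_iW_i\Big\|\ge c.\tag{6}$$

The numbers $(w_i-w_*)/\bar q_i$ are the values at the $y_i$ of one polynomial of degree at most two. An arrangement of $n$ hyperplanes in the space of such polynomials has at most $n^C$ faces. Thus at most $n^C$ vectors $u$ arise as $\theta$ varies. For one of them, the set $\Theta$ of regular $\theta$ satisfying (6) has posterior probability at least $n^{-C}$. Fix this $u$ and $\Theta$.

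For $\theta\in\Theta$ and $0\le t\le1$, Taylor expansion gives $\|T(\bar q^{\,t})\|\ge ct-Ct^2-C/\sqrt n$. By (5), for sufficiently small $\eta$ and $t_0$,

$$\Phi(\bar q^{\,t})\ge2\eta nt^2-C,\qquad0\le t\le t_0.\tag{7}$$

For each $\theta$, Equation (2) can be rewritten as

$$\log f(q)=c_2(\theta)+\sum_i\Big\{(a-1)\log q_i-\frac{aq_i}{\bar q_i}\Big\}-\frac d2\log q_\cdot+\Phi(q).$$

Using $\sum_iu_i=0$, (P1) and the convexity of $\Phi$, we get for $\theta\in\Theta$

$$E\Big[\log\frac{f(q)}{f(q^t)}\,\Big|\,\theta\Big]\le na(\cosh t-1)+\frac{dt}2+2C_0-\Phi(\bar q^{\,t}).$$

Reduce $t_0$ so that $a(\cosh t-1)\le(a+\eta)t^2/2$ on $[0,t_0]$. By (7), the right side is then at most $n(a-3\eta)t^2/2+C$. The map $q\mapsto q^t$ has Jacobian one, so $f_t(q^t)=f_0(q)\le n^Cf(q)$. Averaging over $\theta\in\Theta$ completes the proof. ∎

We now show that each component of a mixture can serve only a bounded range of values of $\log t$.

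**Theorem 3.** *For every $\nu>0$ and $d\ge1$ there is a constant $C$ such that, for all $n\ge d+1$, all $K\ge1$ and every data set with a proper posterior,*

$$A_K(y)\le A_K^*(y)\le n\exp(-ne^{-CK}).$$

*Proof.* For bounded $n$, the right side is at least one if $C$ is large. So assume that $n$ is large. Let $g$ be a mixture of independent candidates $g^{(1)},\dots,g^{(K)}$, and suppose that the law of $p$ under $f$ is at most $M$ times its law under $g$. Take $u,\Theta,\eta,t_0$ from Lemma 4.

*Block statistics.* Fix an integer $k\ge1/\eta$, and put $\sigma^2=1/(2ka+1)$. Then $(1-\sigma^2)^2/\sigma^2>2ka-1$. We can therefore fix a positive $\lambda<\min\{t_0,\sigma^2,(1-\sigma^2)/3\}$ such that

$$\min\Big\{\frac{(1-\sigma^2-3\lambda)^2}{\sigma^2+8\lambda},\ \frac{(1/\lambda-3)^2}8\Big\}\ge2ka-1.\tag{8}$$

Form $m=\lfloor n/(2k)\rfloor$ disjoint blocks, each with $k$ indices where $u_i=1$ and $k$ where $u_i=-1$. For large $n$, $m(2ka-1)\ge n(a-\eta)$. Let $G_l^+$ and $G_l^-$ be the sums of $q_i/\bar q_i$ over the two halves of block $l$. Define

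$$Y_l(\theta,q)=\frac{G_l^+-G_l^-}{G_l^++G_l^-},\qquad\bar Y=\frac1m\sum_lY_l,\qquad\bar Z=\frac1m\sum_lY_l^2 .$$

These depend on $q$ only through $p$. Under each $g^{(j)}$, the processes $Y_l(\cdot,q)$ are independent. For any real $\tau$, the inequality $Y_l>\tau$ is linear in the coefficients of the polynomial $\nu+(y-\mu)^\top\Sigma^{-1}(y-\mu)$. The pseudodimension is therefore at most $\binom{d+2}2$, and Lemma 3 applies.

Writing $E_j$ for expectation under $g^{(j)}$ with $\theta$ fixed, put

$$\tau_j(\theta)=\max\{E_j\bar Y,\ E_j\bar Z-\sigma^2\}.$$

We claim that there is a constant $C_1$ such that, whenever

$$0<t\le\lambda\qquad\text{and}\qquad nt^2\ge C_1\log(nM),\tag{9}$$

the posterior satisfies

$$P\big(\tau_j(\theta)\in[\lambda t,t/\lambda]\text{ for some }j\ \big|\ \theta\in\Theta\big)\ge\frac\eta{2a}.\tag{10}$$

*A likely event for the perturbed posterior.* Let $\mathcal E$ be the set of pairs $(\theta,q)$ for which

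$$(1-\sigma^2-\lambda)t\le\bar Y\le t\qquad\text{and}\qquad\bar Z\le\sigma^2+2t .$$

By (P1), given $\theta$, the $Y_l(\theta,q^t)$ are iid copies of $\tanh(X+t)$, where $(1+\tanh X)/2\sim\mathrm{Beta}(ka,ka)$. Thus $E\tanh X=0$ and $E\tanh^2X=\sigma^2$. Since $|\tanh''|=|(\tanh^2)'|\le1$,

$$|E\tanh(X+t)-(1-\sigma^2)t|\le t^2/2,\qquad E\tanh^2(X+t)\le\sigma^2+t .$$

By Chebyshev's inequality, for large $C_1$,

$$P\big((\theta,q^t)\notin\mathcal E\mid\theta\big)\le\frac5{m\lambda^2t^2}\le\frac\eta{2a}.\tag{11}$$

*An unlikely event for each component.* Let

$$U_1=\sup_\theta(E_j\bar Y-\bar Y),\qquad U_2=\sup_\theta(E_j\bar Z-\bar Z),\qquad U_3=\sup_{\theta:\,\tau_j(\theta)<\lambda t}(\bar Y-E_j\bar Y),$$

with $\sup\emptyset=-\infty$. Let $\mathcal B_j$ be the set of $p$ for which

$$\max(U_1,U_2)\ge(1/\lambda-2)t\qquad\text{or}\qquad U_3\ge(1-\sigma^2-2\lambda)t .$$

By the definitions,

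$$(\theta,q)\in\mathcal E\ \text{ and }\ p\notin\mathcal B_j\quad\Longrightarrow\quad\tau_j(\theta)\in[\lambda t,t/\lambda].\tag{12}$$

By Lemma 3(2) and (9), each $E_jU_i$ is at most $\lambda t$ when $C_1$ is large. Apply Lemma 3(1) to $U_1$ and $U_2$ with $v=1$ and $x=(1/\lambda-3)t$. Apply it to $U_3$ with $v=\sigma^2+\lambda$ and $x=(1-\sigma^2-3\lambda)t$. By (8),

$$g^{(j)}(p\in\mathcal B_j)\le3\exp\{-\tfrac12m(2ka-1)t^2\}\le3\exp\{-\tfrac12n(a-\eta)t^2\}.\tag{13}$$

*Change of measure.* Let $Q$ be the joint law of $p$ and the component label $J$ under $g$. Define a second law $Q_t$ as follows. Draw $(\theta,q)$ from the posterior given $\theta\in\Theta$, normalize $q^t$ to obtain $p$, and draw $J$ from $Q(\cdot\mid p)$. By data processing and the assumption on $M$,

$$\mathrm{KL}(Q_t\|Q)\le\mathrm{KL}(f_t\|f)+\log M .$$

Every event $\mathcal B$ satisfies $Q_t(\mathcal B)\log(1/Q(\mathcal B))\le\mathrm{KL}(Q_t\|Q)+\log2$. Lemma 4 and (13) therefore give, for large $C_1$,

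$$Q_t(p\in\mathcal B_J)\le\frac{\frac12n(a-3\eta)t^2+C\log n+\log(2M)}{\frac12n(a-\eta)t^2-\log3}\le1-\frac\eta a .$$

Together with (11) and (12), this proves (10).

*Counting scales.* Let $L=\lfloor2aK/\eta\rfloor+1$, and consider $t=\lambda^3,\lambda^6,\dots,\lambda^{3L}$. The corresponding intervals $[\lambda t,t/\lambda]$ are disjoint. For each $\theta$, at most $K$ of them contain some $\tau_j(\theta)$. If all these values of $t$ satisfied (9), summing (10) would give $K\ge L\eta/(2a)>K$. Hence $C_1\log(nM)>n\lambda^{6L}$, and so $\log(nM)\ge ne^{-CK}$. ∎

The dependence on $K$ in Theorem 3 has the right form. To show this, suppose that the data are iid $t_d(\nu,\mu_0,\Sigma_0)$. The density $f(q)$ is unchanged by invertible affine maps of the data, so we may take $(\mu_0,\Sigma_0)=(0,I)$. Write $\zeta(y)=(\sqrt\nu,y^\top)^\top$. Define the positive definite matrix $\Omega=\Omega(\theta)$ and the distance $r$ by

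$$\zeta(y)^\top\Omega\,\zeta(y)=\nu+(y-\mu)^\top\Sigma^{-1}(y-\mu)\ \text{ for all }y,\qquad r=\|\log\Omega\|,$$

where the matrix norm is the operator norm. The following lemma is proved in the Appendix.

**Lemma 5.** *Draw $n\ge d+1$ observations from $t_d(\nu,0,I)$, and then draw $\theta$ from the posterior. There is $c_0>0$, depending only on $\nu$ and $d$, such that*

$$P(r>x)\le C\exp\{-c_0n\min(x,x^2)\},\qquad x>0 .$$

Our candidate combines exponential tilts, as in Sadowsky and Bucklew (1990), with one defensive component, as in Hesterberg (1995).

**Theorem 4.** *Let $n\ge d+1$, and let the data be iid $t_d(\nu,\mu_0,\Sigma_0)$. There is $K_0=K_0(\nu,d)$ with the following property. For every $K\ge K_0$, some data-dependent mixture $g$ of at most $K$ independent candidates satisfies $f\le M(y)g$ almost surely, with*

$$E\,M(y)\le C\exp(ne^{-cK}).$$

*Proof.* Write $\zeta_i=\zeta(y_i)$. For any positive definite $\Omega$, let $P_\Omega$ be the product of the $\Gamma(a,\zeta_i^\top\Omega\zeta_i/2)$ densities. By (P1), $f=E[P_{\Omega(\theta)}\mid y]$.

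We first cover large $r$. Let $\varepsilon=\min(a,c_0/4)$. Let $g_\infty$ be the independent candidate under which the variables $\log(q_i\|\zeta_i\|^2/2)$ have density $(\varepsilon/2)e^{-\varepsilon|x|}$. Under $P_\Omega$, each of these variables is the logarithm of a $\Gamma(a,1)$ variable, shifted by at most $r$. Hence $P_\Omega\le(C_2e^{\varepsilon r})^ng_\infty$ for a constant $C_2$. Choose $r_0\ge1$ with $C_2\le e^{c_0r_0/4}$. Then

$$P_\Omega\le e^{c_0nr/2}g_\infty\qquad\text{when }r>r_0.\tag{14}$$

Next let $r_l=2^{-l}r_0$, and fix $\varepsilon_1\in(0,1/2]$ with $a\varepsilon_1^2\le c_0/8$. The set $\{\Omega:r\le r_l\}$ lies within distance $e^{r_0}r_l$ of $I$. In the space of symmetric matrices, take a cubic grid whose cells have diameter $\varepsilon_1e^{-r_0}2^{-l}$. The cells meeting this set have at most $N_0$ vertices in all, where $N_0$ does not depend on $l$. These vertices are positive definite. Let $g_{(l)}$ be the uniform mixture of the corresponding product densities.

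If $r\le r_l$, write $\Omega=\sum_j\alpha_j\Omega_j$ as a convex combination of the vertices of its cell. The numbers

$$\xi_{ij}=\frac{\zeta_i^\top\Omega_j\zeta_i}{\zeta_i^\top\Omega\zeta_i}-1$$

satisfy $|\xi_{ij}|\le\varepsilon_12^{-l}$ and $\sum_j\alpha_j\xi_{ij}=0$. We have $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. The arithmetic-geometric mean inequality therefore gives

$$N_0\,g_{(l)}\ge\prod_jP_{\Omega_j}^{\alpha_j}=P_\Omega\exp\Big\{a\sum_{i,j}\alpha_j\log(1+\xi_{ij})\Big\}\ge P_\Omega\,e^{-c_0n4^{-l}/8}.\tag{15}$$

Take an integer $L\ge0$ with $4^L\le n$. By (14) and (15), $f\le\beta_\infty g_\infty+\sum_{l=0}^L\beta_lg_{(l)}$, where

$$\beta_\infty=E\big[e^{c_0nr/2}\mathbf 1(r>r_0)\mid y\big],\qquad\beta_L=N_0e^{c_0n4^{-L}/8},$$

$$\beta_l=N_0e^{c_0n4^{-l}/8}\,P(r_{l+1}<r\le r_l\mid y),\qquad l<L .$$

Lemma 5 gives $E\beta_\infty\le C$. For $l<L$ it gives $E\beta_l\le Ce^{-c_0n4^{-l}/8}$, because $\min(r_{l+1},r_{l+1}^2)\ge4^{-l-1}$. These bounds have a bounded sum, since $4^L\le n$.

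Normalizing the envelope gives a mixture with at most $(L+1)N_0+1$ components and

$$E\,M(y)\le C\exp(c_0n4^{-L}/8).$$

Choose the largest $L$ such that $4^L\le n$ and $(L+1)N_0+1\le K$. Then $n4^{-L}\le4+16n\,4^{-(K-1)/N_0}$. This proves the theorem when $K_0$ is large enough. ∎

**Corollary 2.** *Fix $\nu$ and $d$. If $K\le c\log n$, then $A_K^*(y)\le ne^{-\sqrt n}$ for every data set with a proper posterior. If $K\ge C\log n$ and the data come from the model, some mixture with at most $K$ components needs at most $C$ trials on average, where the average includes the data.*

## 5 Some Numerical Values

The bounds of Section 3 can be evaluated without simulation. They are uninformative for very small samples, but they quickly become restrictive.

**Example 5.1.** Let $\nu=5$ and $d=1$, so that $\rho\approx0.908$. For $n=500$ we have $\kappa_n<1.45$. Every independent candidate then has acceptance rate below $10^{-20}$ on every data set. This includes the gamma candidate with the best possible bound.

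**Example 5.2.** Let $\nu=5$ and $d=3$, so that $\rho\approx0.781$. For $n=200$ we have $\kappa_n<5.23$. The best acceptance rate over all data sets, independent candidates and bounds lies between $10^{-22}$ and $10^{-19}$.

## 6 Concluding Remarks

For fixed $\nu$ and $d$, the exponential cost of the Marchev–Hobert sampler survives any sharpening of the bound, any tuning of the marginals, a separate draw of the total weight, and any mixture of fixed size. For data from the model, the number of components needed for bounded cost has order $\log n$.

These lower bounds concern rejection sampling of the weights, and do not apply to samplers that propose $(\mu,\Sigma)$ directly. Theorem 4 is an existence result that shows the sharpness of Theorem 3. Its construction is centered at the true parameter and uses posterior probabilities, and we make no claim about the cost of computing such a mixture. We have not determined the best exponential base when $d=1$, or the best constant multiplying $\log n$.

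## Appendix

We prove Lemma 5. Let $O$ be an independent uniformly distributed orthogonal matrix, and put

$$h(y)=O\Sigma^{-1/2}(y-\mu)=By+w .$$

We first show that $hy=(h(y_1),\dots,h(y_n))$ is again an iid $t_d(\nu,0,I)$ sample. This is the classical matching property of Haar priors (Eaton, 1989).

In terms of $h$, the prior is the left Haar measure $\omega(dh)=|\det B|^{-d-1}dB\,dw$ of the affine group. The posterior is proportional to $F(hy)|\det B|^n\omega(dh)$, where $F$ is the joint density of a standard sample.

Almost every sample is uniquely of the form $y=h_0y^*$, where the first $d+1$ points of $y^*$ are the origin and the coordinate vectors. In these coordinates, Lebesgue measure is $|\det B_0|^n\omega(dh_0)\,dy^*$. Given $y^*$, the law of $h_0$ is therefore proportional to $F(h_0y^*)|\det B_0|^n\omega(dh_0)$. Right translation multiplies $\omega$ by a constant, so the posterior law of $hh_0$ is this same law. Hence $hy$ and $y$ have the same distribution.

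*Bounded $x$.* Let $D(y)$ be the largest discrepancy over half-spaces between the empirical law of $y$ and $t_d(\nu,0,I)$. Half-spaces form a Vapnik–Chervonenkis class, so $ED\le C/\sqrt n$ (Pollard, 1990). The bounded differences inequality then gives $P(D>x)\le Ce^{-cnx^2}$.

Put $\delta=D(y)+D(hy)$, and let $F_\nu$ be the univariate t distribution function. The empirical mass of a half-space under $hy$ equals that of its preimage under $y$. So for every unit vector $v$ and real $\tau$,

$$\Big|F_\nu\Big(\frac{\tau-v^\top w}{\|B^\top v\|}\Big)-F_\nu(\tau)\Big|\le\delta .$$

Take $\tau=\pm1$. If $\delta$ is below a small constant, it follows that $\|w\|\le C\delta$ and that all singular values of $B$ are within $C\delta$ of one. Hence $r\le C\delta$. This proves the lemma for small $x$. By monotonicity it holds on any bounded interval, after reducing $c_0$.

*Large $x$.* Let $\Lambda$ be the matrix with $\Lambda\zeta(y)=\zeta(h(y))$, so that $\Omega=\Lambda^\top\Lambda$. If $r>x$, then $\|\Lambda\|$ or $\|\Lambda^{-1}\|$ exceeds $e^{x/2}$.

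Form $m=\lfloor n/(d+1)\rfloor$ disjoint groups of $d+1$ indices. For a group, let $Z$ and $Z'$ be the square matrices with columns $\zeta(y_i)$ and $\zeta(h(y_i))$. Call a matrix *bad* if it or its inverse has norm above $e^{x/4}$. Since $\Lambda=Z'Z^{-1}$, the event $r>x$ forces $Z$ or $Z'$ to be bad in every group. So at least half of the groups are bad in one of the two samples.

The variable $\|Z\|$ has a finite moment of some positive order. So does $1/|\det Z|$. Indeed, $|\det Z|/\sqrt\nu$ is the product of the distances from each point to the affine hull of the earlier ones. Given the earlier points, each distance dominates the absolute value of a shifted univariate t variable, so its conditional moment of order $-1/2$ is bounded.

Since $\|Z^{-1}\|\le\|Z\|^d/|\det Z|$, a group is bad with probability at most $Ce^{-cx}$. Within each sample the groups are independent. Therefore

$$P(r>x)\le2\cdot2^m(Ce^{-cx})^{m/2}.$$

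As $m\ge n/(2d+2)$, this is at most $2e^{-c_0nx}$ for all $x$ above a constant, provided $c_0$ is small enough. ∎
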